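\documentclass[twocolumn,amsmath,amssymb]{revtex4}
\usepackage{amsfonts}
\newcommand{\hr}{{\mathcal H}}
\newcommand{\cn}{{\mathcal N}}
\newcommand{\crr}{{\mathcal R}}
\newcommand{\fr}{{\mathcal F}}
\newcommand{\cp}{{\mathcal P}}
\newcommand{\cv}{{\mathcal V}}
\newcommand{\fri}{{\mathfrak I}}
\newcommand{\cc}{{\mathbb C}}
\newcommand{\ff}{{\mathbb F}}
\newcommand{\nn}{{\mathbb N}}
\newcommand{\zz}{{\mathbb Z}}
\newcommand{\idn}{\mathbf{1}}
\newcommand{\eps}{{\varepsilon}}
\newcommand{\vphi}{{\varphi}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\done}{\begin{flushright}$\Box$\end{flushright}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{On the Strong Converse for Compound Quantum Channels\\ and Sums of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask by how much a code with a small fixed error can exceed the quantum capacity of a finite compound channel. In the classical analog the excess at block length $l$ is $O(\sqrt l)$. We construct a compound channel of eighteen finite-dimensional erasure patterns for which the excess is eventually at least $l^{\gamma}$, for every positive error and every $\gamma<1/\sqrt2$. If some of its registers are made infinite-dimensional, the capacity keeps the same finite value, while every positive error permits a strictly larger rate. In fixed finite dimension we do not decide whether the excess can be linear. We prove, however, that a strong converse for our channel, at any single error level, would imply a superlinear lower bound for Hurwitz's sum-of-squares problem over a finite field.
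\end{abstract}

\maketitle

\section{\label{sec:introduction}Introduction}
A compound channel is a set $\fri$ of memoryless channels, one of which is in use. A code has to work for all of them. The quantum capacity $Q(\fri)$ was determined by Bjelakovi\'c, Boche, and N\"otzel, first for finite sets \cite{bbn} and then in general \cite{bbn2}. Their converse is a weak one. It leaves room for a code of block length $l$ and error $\eps$ to exceed $lQ(\fri)$ by an amount of order $\eps l$.\\
Two neighboring theories suggest that this room cannot be used. For classical compound channels Wolfowitz \cite{wolfowitz} bounded the excess by $O(\sqrt l)$ under the maximal error criterion. By expurgation the same bound holds for every average error below $1/|\fri|$. For a single finite-dimensional quantum channel the strong converse is now known as well \cite{cheng,beigi}, and the estimates in \cite{beigi} bound the excess by $l^{1/2+o(1)}$. One would expect the two statements to combine, at least for small errors.\\
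We show that they do not. For each odd prime $p$ and each $s\in\{127,128,\ldots,\infty\}$ we define a set $\fri_{p,s}$ of $18$ channels. The input consists of registers of $p$-dimensional qudits, and each channel transmits some registers perfectly and erases the others. Eleven registers have a fixed size, and the remaining ones have $s$ qudits each. The capacity is $40$ qudits per use for every $s$. Our results are the following.
\begin{enumerate}
\item Let $s$ be finite. For every $\eps>0$, every $\gamma<1/\sqrt2$, and all large $l$, some code of error at most $\eps$ transmits $40l+l^{\gamma}$ qudits.
\item Let $s=\infty$. Then the optimal rate $Q_\eps$ at error $\eps$ satisfies
\[ 40<Q_\eps(\fri_{p,\infty})\le \frac{40}{1-2\eps}\qquad (0<\eps<1/2). \]
Thus the strong converse fails at every error level.
\item Let $\sigma_p(N)$ be the least number of terms in a polynomial identity
\begin{equation}\label{eq:sos}
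\Big(\sum_{i=1}^N x_i^2\Big)\Big(\sum_{i=1}^N y_i^2\Big)=\sum_{k} b_k(x,y)\,b'_k(x,y)
\end{equation}
with bilinear forms $b_k,b'_k$ over $\ff_p$. If the strong converse holds for $\fri_{p,s}$ with one finite $s$ and at one error $\eps>0$, then $\sigma_p(N)/N\to\infty$.
\end{enumerate}
All three follow from Theorem \ref{direct}, which turns an identity (\ref{eq:sos}) into a code with excess about $N$. The exponent in the first result comes from a known upper bound on $\sigma_p$. The lower bounds carry over to averaged channels. Whether the excess can be linear for a fixed finite $s$ remains open.\\
The idea is this. The weak converse for $\fri_{p,s}$ adds up inequalities in which auxiliary entropies cancel around a cycle. For a superposition of states with different entropies, these quantities behave like observables, and the observables of two crossing cuts need not commute. The cancellation then holds in expectation only, as in a Bell inequality, and each constraint on the cycle can be beaten with probability close to one. Formula (\ref{eq:sos}) controls the number of qudits needed to make two large entropies non-commuting.

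\subsection{Related Work}
Ahlswede and Wolfowitz \cite{aw} showed that the capacity of a finite classical compound channel is a step function of the average error, with finitely many values. By our second result $Q_\eps(\fri_{p,\infty})$ takes infinitely many values near $\eps=0$. The quantum strong converse is due to Kondra et al.\ \cite{kondra} for degradable channels, and to Cheng and Tomamichel \cite{cheng} and Beigi and Tomamichel \cite{beigi} in general. The order $l^{1/2+o(1)}$ quoted above results from Theorem 4 and Lemma 3 of \cite{beigi} with degree of order $\sqrt{l\log l}$.\\
Compound erasure channels describe quantum secret sharing \cite{cgl,lalou}. Constraints on imperfect recovery from several erasure patterns are studied in \cite{alhejji}. Closest in spirit to the present work is Collins' disproof of simultaneous quantum typicality \cite{collins}, which also exhibits non-classical behavior of the entropies of overlapping subsystems.\\
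We borrow several ideas. The cyclic Bell inequality and its nearly perfect violation are due to Zohren and Gill \cite{zg}, see also \cite{zrgw}. We need, and prove, a version in which each party measures in one of two Fourier conjugate bases. The phase used for this purpose is Tate's local gamma factor \cite{tate}. Our four-register encoding is modeled on non-local quantum computation \cite{speelman} and on conditional disclosure of long secrets \cite{aa}.\\
The first polynomial improvement on $\sigma_p(N)\le N^2$ was Hrube\v s's bound $O(N^{1.62})$ \cite{hrubes}. Theorem 35 of \cite{ring}, with the remark following it, gives identities (\ref{eq:sos}) with integer coefficients which show that
\begin{equation}\label{eq:ring}
\sigma_p(N)=O\big(N^{\sqrt2}(\log N)^{1+2\sqrt2}\big).
\end{equation}
We know of no superlinear lower bound over a finite field. Lower bounds of order $N^{1+\delta}$ for this problem are the hypothesis from which Hrube\v s, Wigderson, and Yehudayoff \cite{hwy} derive exponential lower bounds for non-commutative circuits computing the permanent.

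\subsection{Outline}
Section \ref{sec:codes} defines the channel and proves the weak converse. Section \ref{sec:one-shot} extracts codes from superpositions of suitable states. Section \ref{sec:cycle} provides the Bell violation, and section \ref{sec:crossing} the encoding that converts measurement outcomes into entropies. These parts are assembled in section \ref{sec:direct}.

\subsection{Notation and Conventions}
We fix an odd prime $p$ and write $\ff=\ff_p$ and $\omega=e^{2\pi i/p}$. A qudit is the space $\cc^p$, and all logarithms are to base $p$. The space $\cv_r$ of $r$ qudits has the computational basis $\ket z$, $z\in\ff^r$, and the Fourier basis
\[ \ket{\hat y}=p^{-r/2}\sum_z\omega^{-y\cdot z}\ket z,\qquad y\in\ff^r. \]
To \emph{copy} a qudit means to apply $\ket z\mapsto\ket z\ket z$. Marginals of a vector $\psi$ are written $\psi_B$, $\psi_{RE}$, and so on. The symbols $S(\cdot|\cdot)$, $I_c$, and $F_e$ denote conditional entropy, coherent information, and entanglement fidelity, and $\pi_\fr$ is the maximally mixed state on $\fr$. We use strong subadditivity in the form $S(A|BC)\le S(A|B)$.

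\section{\label{sec:codes}Codes and Capacity}
A code of block length $l$ for a set $\fri$ of channels with input space $\hr$ is a subspace $\fr\subset\hr^{\otimes l}$ together with a recovery channel $\crr$. It has error at most $\eps$ if
\[ F_e(\pi_\fr,\crr\circ\cn^{\otimes l})\ge1-\eps\qquad\textrm{for all }\cn\in\fri. \]
Let $k(l,\eps)$ be the largest dimension of such a code, and set
\[ Q_\eps(\fri):=\liminf_{l\to\infty}\frac1l\log k(l,\eps),\quad Q(\fri):=\inf_{\eps>0}Q_\eps(\fri). \]
The \emph{strong converse holds at error $\eps$} if $\log k(l,\eps)\le lQ(\fri)+o(l)$.

\subsection{The Channel}
Let $\cp$ be the partially ordered set with the nine \emph{nodes} $o$, $a_j$, $t_j$ ($j\in\zz_4=\{0,1,2,3\}$) and the relations generated by
\[ o<a_j,\qquad a_j<t_j,\qquad a_{j+1}<t_j. \]
The nodes $o$, $a_j$, $t_j$ have \emph{level} $0$, $1$, $2$, respectively. A \emph{link} is one of the eight pairs $e=(a_j,t_i)$ with $a_j<t_i$. Every node other than $o$ belongs to two links. An \emph{up-set} is a subset of $\cp$, possibly empty, that contains with each node all larger ones.\\
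One channel input consists of the following registers:
\begin{itemize}
\item $C_0$, $C_1$, $C_2$, with $24$, $42$, $36$ qudits;
\item $M_e$ for each link $e$, with $3$ qudits;
\item $W_U$ for each up-set $U$, with $s$ qudits. For $s=\infty$ this register is the space $\ell^2(\nn)$.
\end{itemize}
At each node $x$ every register carries one of the labels $+$, $-$, \emph{both}, \emph{none}.
\begin{enumerate}
\item $W_U$ is $+$ if $x\in U$, and $-$ otherwise.
\item At a node of level $i$, the register $C_m$ is $+$ if $i<m$, \emph{both} if $i=m$, and $-$ if $i>m$.
\item At $o$, every $M_e$ is \emph{both}.
\item At $a_j$, the register $M_e$ of a link of $a_i$ is $-$ if $i<j$, \emph{none} if $i=j$, and $+$ if $i>j$.
\item At $t_j$, the register $M_e$ is \emph{both} if $e$ is a link of $t_j$, and $+$ otherwise.
\end{enumerate}
The channel $\cn_x^{+}$ transmits the registers labeled $+$ or \emph{both} at $x$. The channel $\cn_x^{-}$ transmits those labeled $-$ or \emph{both}. Every other register is replaced by an orthogonal erasure flag. We set
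\[ \fri_{p,s}:=\{\cn_x^{+},\cn_x^{-}:x\in\cp\}. \]
The receiver can read off the erasure pattern without disturbing the state. We may therefore let the recovery depend on the channel.

\subsection{The Weak Converse}
\begin{lemma}[Weak Converse]\label{converse}
For finite $s$ and every state $\rho$ on $\hr^{\otimes l}$,
\begin{equation}\label{eq:sum}
\sum_{x\in\cp}\sum_{\pm}I_c\big(\rho,(\cn_x^\pm)^{\otimes l}\big)\le 18\cdot40\,l.
\end{equation}
For all $s\le\infty$ and $\eps<1/2$ we have
\[ (1-2\eps)\log k(l,\eps)\le40l+1. \]
\end{lemma}
\emph{Proof.} Register names now refer to all $l$ uses together. Let $P_x,N_x,B_x,L_x$ collect the registers labeled $+$, $-$, \emph{both}, \emph{none} at $x$. The two coherent informations at $x$ add up to
\begin{eqnarray*}
J_x&=&S(P_xB_x)-S(N_xL_x)+S(N_xB_x)-S(P_xL_x)\\
&=&S(B_x|P_x)+S(B_x|N_x)\\
&&-S(L_x|P_x)-S(L_x|N_x).
\end{eqnarray*}
Let $M$ consist of all $M_e$, and let $M(x)$ consist of the two that belong to the links of $x\ne o$. The chain rule and the dimensions of the registers give
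\begin{eqnarray*}
J_o&\le&72l+S(M|N_oC_0),\\
J_{a_j}&\le&84l-S(M(a_j)|P_{a_j})-S(M(a_j)|N_{a_j}),\\
J_{t_j}&\le&78l+S(M(t_j)|P_{t_j}C_2).
\end{eqnarray*}
The constants sum to $720l$, so it remains to show that the entropies sum to at most zero.\\
Every register in $N_{a_j}$ belongs to $N_oC_0$ or to some $M(a_i)$ with $i<j$. The chain rule and strong subadditivity therefore yield
\[ S(M|N_oC_0)\le\sum_jS(M(a_j)|N_{a_j}). \]
Next, order the links so that those of $a_0$ come first, then those of $a_1$, and so on. For $e=(a,t)$ let $h_e$ be the entropy of $M_e$ conditioned on $C_2$, on all $W_U$ with $a\in U$, and on all $M_{e'}$ with $e'>e$. By the chain rule, $S(M(a_j)|P_{a_j})$ is the sum of $h_e$ over the two links of $a_j$.\\
If $e<e'$ are the two links of $t=t_j$, then
\begin{eqnarray*}
S(M(t)|P_tC_2)&=&S(M_{e'}|P_tC_2)+S(M_e|P_tC_2M_{e'})\\
&\le&h_{e'}+h_e.
\end{eqnarray*}
Indeed, $P_t$ contains the registers of the six other links, and $a\in U$ implies $t\in U$ whenever $a<t$. Summation over $j$ proves (\ref{eq:sum}).\\
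A code of dimension $k$ and error at most $\eps$ has $I_c(\pi_\fr,\cn^{\otimes l})\ge(1-2\eps)\log k-1$ for every $\cn\in\fri_{p,s}$, by data processing, twirling, and the quantum Fano inequality. This gives the second claim for finite $s$. For $s=\infty$, approximate the code subspace by finitely supported ones and use the continuity of $F_e$.
\done

\section{\label{sec:one-shot}One-Shot Coding Result}
Let $R$ be a reference system and $\psi\in R\otimes\hr$ a unit vector. After a Stinespring isometry of a channel $\cn$ we view $\psi$ as a vector on $RBE$, with output $B$ and environment $E$. Define
\[ \kappa(\psi,\cn):=-\log\big(\|\psi_B\|_\infty\,\textrm{rank}\,\psi_E\big). \]
This quantity is additive on tensor products, and it is invariant under isometries on $R$, on $B$, and on $E$.\\
We use the following special case of the one-shot decoupling theorem.
\begin{lemma}[Dupuis et al.\ \cite{dbwr}]\label{decoupling}
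Let $0\le\rho_{RE}\le\idn_R\otimes\sigma_E$ and $\mathrm{tr}\,\rho\le1$. Let $\Pi$ be a projection of rank $k$ on $R$, and set $T_u:=\sqrt{\dim R/k}\;\Pi u$ for unitaries $u$ on $R$. Then, with respect to the Haar measure,
\[ \int\Big\|T_u\rho T_u^{\ast}-\frac{\Pi}{k}\otimes\rho_E\Big\|_1du\le\sqrt{k\,\mathrm{tr}\,\sigma}. \]
\end{lemma}
In the next statement different channels may use different decompositions of the same vector.
\begin{theorem}\label{one-shot}
Let $\cn_1,\ldots,\cn_m$ be channels on a finite-dimensional space $\hr$, and let $\Psi\in R\otimes\hr$ be a unit vector. Suppose that for each $i$ the vector $\Psi$ lies within distance $\eta$ of the span of at most $d$ orthonormal vectors $\psi$ with $\kappa(\psi,\cn_i)\ge K$. Then for every integer
\[ 1\le k\le\min\{\dim\hr,\ \eta^2p^K/d\} \]
there are a $k$-dimensional subspace $\fr\subset\hr$ and channels $\crr_i$ with
\[ F_e(\pi_\fr,\crr_i\circ\cn_i)\ge1-20m\eta\qquad(i=1,\ldots,m). \]
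\end{theorem}
\emph{Proof.} We may assume $\dim R\ge k$. Fix $i$, and let $\Psi'$ be the projection of $\Psi$ onto the span in question. For each of the vectors $\psi$, the marginals $\psi_{RE}$ and $\psi_B$ have the same non-zero spectrum. Hence $\psi_{RE}$ is at most $\|\psi_B\|_\infty$ times the projection onto $R\otimes\textrm{supp}\,\psi_E$. Since $|\Psi'\rangle\langle\Psi'|\le\sum_\psi|\psi\rangle\langle\psi|$, it follows that
\[ \Psi'_{RE}\le\idn_R\otimes\sigma,\qquad\textrm{tr}\,\sigma\le dp^{-K}. \]
Apply Lemma \ref{decoupling} to $\Psi'_{RE}$. Replacing $\Psi'$ by $\Psi$ costs at most $2\eta$ in each of the two terms, because $\int T_u^\ast T_u\,du=\idn$. Thus
\[ \int\big\|(T_u\Psi)_{RE}-\Pi/k\otimes\Psi_E\big\|_1du\le5\eta. \]
Summing over $i$, we find one $u$ for which all $m$ integrands are at most $\delta:=5m\eta$.\\
Positive operators at trace-norm distance $\delta$ have square roots at Hilbert-Schmidt distance at most $\sqrt\delta$. So any purification of the first is within $\sqrt\delta$ of a purification of the second, if the purifying space is large enough. Applied to the marginal on $R$, this gives a purification $\Phi\in\Pi R\otimes\hr$ of $\Pi/k$ with $\|\Phi-T_u\Psi\|\le\sqrt\delta$. The vector $\Phi$ is maximally entangled with a $k$-dimensional subspace $\fr$, which does not depend on $i$.\\
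Applied to the marginal on $RE$, after enlarging $B$, the same fact gives a purification $\chi$ of $\Pi/k\otimes\Psi_E$ with $\|\Phi-\chi\|\le2\sqrt\delta$. A channel $\crr_i$ on $B$ recovers the maximally entangled state from $\chi$ exactly. On $\Phi$ it achieves fidelity at least $|\langle\Phi,\chi\rangle|^2\ge1-4\delta$.
\done

\section{\label{sec:cycle}A Cycle of Inequalities for Two Conjugate Bases}
No four numbers $f_j$ satisfy $(-1)^j(f_j+f_{j+1})\ge1$ for all $j\in\zz_4$, since the left hand sides add up to zero. In this section we satisfy each of the four inequalities with probability close to one, using only measurements in the computational and Fourier bases.

\subsection{Realizable Phases}
We regard a function $\alpha:\ff^r\to\zz$ as an operator on $\cv_r$ that is diagonal in the computational basis. A function $\hat\alpha:\ff^r\to\zz$ is regarded as diagonal in the Fourier basis. A real $2\pi$-periodic function $\theta$ is called \emph{realizable} if for every $\delta>0$ there are $r,\alpha,\hat\alpha$, and a unit vector $\vphi\in\cv_r$ with
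\begin{equation}\label{eq:realizable}
\big\|e^{i\tau\hat\alpha}e^{-i\tau\alpha}\vphi-e^{i\theta(\tau)}\vphi\big\|\le\delta\qquad\textrm{for all real }\tau.
\end{equation}
\begin{lemma}\label{phases}
Every uniform limit of real sine polynomials is realizable.
\end{lemma}
\emph{Proof.} The realizable functions are closed under uniform limits. They are closed under addition, by taking tensor products. They are also closed under $\theta(\tau)\mapsto\theta(m\tau)$ for $m\in\zz$, by multiplying $\alpha$ and $\hat\alpha$ by $m$.\\
Consider $L$ blocks of $k$ qudits, and put $\rho=p^{-k/2}$. In one block we have $\langle0|\hat0\rangle=\rho$. Let $\alpha(z)$ be the number of leading zero blocks of $z$. Let $\hat\alpha(y)$ be the position of the last non-zero block of $y$, with $\hat\alpha(0)=0$. Define
\[ \chi_j:=\ket0^{\otimes j}\ket{\hat0}^{\otimes(L-j)},\qquad\vphi_\tau:=\sum_{j=0}^Le^{-i\tau j}\chi_j. \]
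For $j<L$, the vector $\chi_j-\rho\chi_{j+1}$ is an eigenvector of $\alpha$ with eigenvalue $j$. For $j>0$, the vector $\chi_j-\rho\chi_{j-1}$ is an eigenvector of $\hat\alpha$ with eigenvalue $j$. Each of the two families sums to $(1-\rho)\vphi_0$, up to two boundary terms. Hence
\begin{eqnarray*}
(1-\rho)e^{-i\tau\alpha}\vphi_0&\approx&(1-\rho e^{i\tau})\vphi_\tau,\\
(1-\rho)e^{-i\tau\hat\alpha}\vphi_0&\approx&(1-\rho e^{-i\tau})\vphi_\tau,
\end{eqnarray*}
with errors of norm at most $4$. The $\chi_j$ have positive inner products, so $\|\vphi_0\|^2\ge L+1$. Letting $L\to\infty$ shows that
\[ \theta_\rho(\tau):=2\arg(1-\rho e^{i\tau})=-2\rho\sin\tau+O(\rho^2) \]
is realizable. For $c\ge0$ and $m\in\zz$, the realizable functions $\lfloor c/2\rho\rfloor\,\theta_\rho(-m\tau)$ converge uniformly to $c\sin m\tau$ as $k\to\infty$. The closure properties finish the proof.
\done

\subsection{The Violation}
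Given $\alpha$ and $\hat\alpha$, we define for $n\in\zz$ and $z\in\ff^r$
\begin{equation}\label{eq:f}
\begin{array}{ll}
f_0(n,z)=n+\alpha(z),\quad&f_1(n,z)=\alpha(z),\\
f_2(n,z)=n+\hat\alpha(z),&f_3(n,z)=\hat\alpha(z).
\end{array}
\end{equation}
These functions define observables on $\ell^2(\zz)\otimes\cv_r\otimes\cv_r$ as follows. The integer $n$ is measured on the first factor. For $f_0$ and $f_2$, the argument $z$ is obtained by measuring the first copy of $\cv_r$, in the computational and the Fourier basis, respectively. For $f_1$ and $f_3$ the second copy is measured in the same way. In particular, $f_j$ commutes with $f_{j+1}$.
\begin{theorem}\label{cycle}
For every $\eta>0$ there are $r,\alpha,\hat\alpha$, a finite set $J\subset\zz$, and a unit vector $\Omega\in\ell^2(J)\otimes\cv_r\otimes\cv_r$ such that for each $j\in\zz_4$ the inequality
\begin{equation}\label{eq:good}
(-1)^j(f_j+f_{j+1})\ge1
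\end{equation}
holds in the state $\Omega$ with probability at least $1-\eta^2$.
\end{theorem}
\emph{Proof.} Identify $\ell^2(\zz)$ with $L^2$ of the circle via $\ket n\mapsto\zeta^n$, where $\zeta=e^{i\tau}$. For $0<\lambda<1$ let $h(\zeta)=(1-\lambda\zeta)^{1/2}$ and
\[ \theta(\tau)=\arg(1-\lambda\zeta)=-\sum_{m\ge1}\frac{\lambda^m}{m}\sin m\tau. \]
Then $e^{i\theta}=h(\zeta)/h(1/\zeta)$. Use Lemma \ref{phases} to choose $\alpha,\hat\alpha,\vphi$ satisfying (\ref{eq:realizable}), and set
\[ \Omega(\tau)=\frac{1}{\nu\,h(\zeta)}\;e^{-i\tau\alpha}\vphi\otimes e^{-i\tau\alpha}\vphi. \]
The normalization is $\nu^2=\frac1{2\pi}\int_0^{2\pi}|1-\lambda\zeta|^{-1}d\tau$, which tends to infinity as $\lambda\to1$.\\
Multiplication by $e^{i\tau\alpha}$ adds the value of $\alpha$ to $n$, and similarly for $\hat\alpha$. So the law of $f_j+f_{j+1}$ in $\Omega$ is the law of $n$ in a vector within distance $2\delta$ of
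\[ \frac{e^{im\theta}}{\nu\,h(\zeta)}\;\vphi\otimes\vphi, \]
where $m=0,1,2,1$ for $j=0,1,2,3$. We compute the squared Fourier coefficients of $e^{im\theta}/h$ that violate (\ref{eq:good}).
\begin{itemize}
\item For $m=0$ the function is $1/h(\zeta)$. Its squared coefficients with $n\le0$ sum to $1$.
\item For $m=1$ it is $1/h(1/\zeta)$. Its squared coefficients with $n\ge0$ sum to $1$.
\item For $m=2$ it is $h(\zeta)/(1-\lambda/\zeta)$. For $n\le0$ the coefficient of $\zeta^n$ is $h(\lambda)\lambda^{-n}$. Since $h(\lambda)^2=1-\lambda^2$, the squares again sum to $1$.
\end{itemize}
The component of $\Omega$ that violates (\ref{eq:good}) therefore has norm at most $2\delta+1/\nu$. Choose $\lambda$ and $\delta$ to make this smaller than $\eta$. Then truncate $n$ to a sufficiently large finite set and normalize.
\done

\section{\label{sec:crossing}Sums of Squares and Crossing Cuts}
We now encode a control system $\cv_r$ and many data qudits into four registers. The position of the data relative to one cut will depend on the computational value of the control. Its position relative to the crossing cut will depend on the Fourier value.

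\subsection{A Matrix Identity}
The function $\sigma_p$ satisfies
\begin{equation}\label{eq:sigma}
N/2\le\sigma_p(N)\le N^2,\qquad\sigma_p(kN)\le k^2\sigma_p(N).
\end{equation}
The lower bound follows by setting $y=(1,0,\ldots,0)$ in (\ref{eq:sos}) and comparing ranks of quadratic forms. The upper bounds follow by splitting the variables into blocks.
\begin{lemma}\label{matrix}
Let $g,k\in\nn$, $D\le kg$, and $m=2k\sigma_p(g)+g$. There are matrices $A_1(\xi)$, $A_2(\eta)$, $A_3(\xi)$ over $\ff$, of sizes $g\times m$, $m\times m$, $m\times g$, such that for all $\xi,\eta\in\ff^D$
\[ A_1(\xi)A_2(\eta)A_3(\xi)=(\xi\cdot\eta)\,\idn_g. \]
\end{lemma}
\emph{Proof.} Suppose first that $D=g$. Substitute $x=\xi+\eta$ and $y=u+v$ in (\ref{eq:sos}), and keep the terms that are linear in each of the four vectors. The left hand side becomes $4(\xi\cdot\eta)(u\cdot v)$. A product $bb'$ becomes
\begin{eqnarray*}
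&&b(\xi,u)b'(\eta,v)+b'(\xi,u)b(\eta,v)\\
&&\quad+\,b(\eta,u)b'(\xi,v)+b'(\eta,u)b(\xi,v).
\end{eqnarray*}
For general $D$, pad $\xi$ and $\eta$ with zeros, split them into $k$ blocks of length $g$, and add the resulting identities. After division by $4$ we obtain
\[ (\xi\cdot\eta)\idn_g=B_1(\xi)B_2(\eta)+B_3(\eta)B_4(\xi), \]
where both products have inner dimension $2k\sigma_p(g)$. Now take
\[ A_1=(B_1\ \ \idn_g),\quad A_2=\begin{pmatrix}B_2&0\\0&B_3\end{pmatrix},\quad A_3=\begin{pmatrix}\idn_g\\B_4\end{pmatrix}. \]
\done

\subsection{The Four-Register Encoding}
An isometry from a collection of qudits into a bipartite system is called a \emph{routing} if, up to a unitary on each side, it has the following form. Each input qudit is either \emph{kept} on the first side or \emph{copied} to both sides. The remaining output qudits are in a fixed pure state with flat Schmidt spectrum.
\begin{theorem}\label{encoding}
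Let $c_1,\ldots,c_L$ and $d_1,\ldots,d_L$ be affine forms on $\ff^r$, and let $g\in\nn$. Associate a block of $g$ data qudits with each of these $2L$ forms. There is an isometry $G$ from $\cv_r$ and the data into four registers $X_1,\ldots,X_4$ with the following properties.
\begin{enumerate}
\item For each $z$, the map $G(\ket z\otimes\cdot\,)$ is a routing for the cut $X_1X_2|X_3X_4$. The block of $c_i$ is kept if $c_i(z)=0$ and copied otherwise. All blocks of the $d_j$ are kept.
\item For each $y$, the map $G(\ket{\hat y}\otimes\cdot\,)$ is a routing for the cut $X_1X_3|X_2X_4$. The block of $d_j$ is kept if $d_j(y)=0$ and copied otherwise. All blocks of the $c_i$ are copied.
\item Each register has at most $C'\sigma_p(g)$ qudits, where $C'$ depends only on $r$ and $L$.
\end{enumerate}
\end{theorem}
\emph{Proof.} Write $c_i(z)=\lambda_i\cdot z+c_i(0)$ and $d_j(y)=\mu_j\cdot y+d_j(0)$. The computational labels of the data blocks are $\beta_i\in\ff^g$ for $c_i$ and $u_j\in\ff^g$ for $d_j$. We omit constant normalization factors.\\
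Take the matrices of Lemma \ref{matrix} with $D=1+Lg$ and $k=L+1$. For $u,v\in\ff^g$ and $u',u'',v',v''\in\ff^m$ put
\begin{eqnarray}\label{eq:phase}
\phi&=&u^TA_1(\xi)v'+u'^TA_2(\eta)v''+u''^TA_3(\xi)v\nonumber\\
&&-\,u'\cdot v'-u''\cdot v'',
\end{eqnarray}
and define
\[ \Gamma(u;\xi,\eta)=\sum\omega^{\phi}\,\ket{u,u''}_{X_1}\ket{v,v'}_{X_2}\ket{u'}_{X_3}\ket{v''}_{X_4}. \]
The sum runs over $u',u'',v,v',v''$. Now set
\begin{eqnarray}\label{eq:G}
G\ket{\hat y,\beta,u}&=&\sum_{\gamma}\omega^{\sum_ic_i(0)\beta_i\cdot\gamma_i}\ket{w,\beta}_{X_1}\ket{w,\beta}_{X_2}\nonumber\\
&&\otimes\ket\gamma_{X_3}\ket\gamma_{X_4}\otimes\bigotimes_j\Gamma(u_j;\xi_j,\eta).
\end{eqnarray}
Here $\gamma=(\gamma_1,\ldots,\gamma_L)$ runs over $(\ff^g)^L$, different tensor factors use different qudits of the registers, and
\begin{eqnarray*}
w&=&y-\sum_i(\beta_i\cdot\gamma_i)\lambda_i,\qquad\eta=(1,\gamma),\\
\xi_j&=&\big(d_j(w),(\mu_j\cdot\lambda_1)\beta_1,\ldots,(\mu_j\cdot\lambda_L)\beta_L\big).
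\end{eqnarray*}
Thus $\xi_j$ is a function of $(w,\beta)$, the vector $\eta$ is a function of $\gamma$, and
\begin{equation}\label{eq:inner}
\xi_j\cdot\eta=d_j(y).
\end{equation}
The output labels determine $y,\beta,u$. So the vectors (\ref{eq:G}) have disjoint supports, and $G$ is an isometry. Property 3 follows from (\ref{eq:sigma}).\\
\emph{Property 1.} We have $\ket z=\sum_y\omega^{y\cdot z}\ket{\hat y}$. Change the summation variable from $y$ to $w$. Then $G\ket{z,\beta,u}$ is the sum over all $w$ and $\gamma$ of the tensor products in (\ref{eq:G}), with coefficients
\[ \omega^{w\cdot z+\sum_ic_i(z)\beta_i\cdot\gamma_i}. \]
The first and third terms of (\ref{eq:phase}) depend only on labels in $X_1X_2$, and the second only on labels in $X_3X_4$. Remove them by local diagonal unitaries, and undo the duplication of $\beta$ and $\gamma$ locally. The last two terms of (\ref{eq:phase}) leave maximally entangled states. The qudits $w$ and $v$ are in a fixed pure state on the first side, and the blocks $u_j$ are on the first side too.\\
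The block of $c_i$ has undergone the map
\[ \ket{\beta_i}\mapsto\ket{\beta_i}\sum_{\gamma_i}\omega^{c_i(z)\beta_i\cdot\gamma_i}\ket{\gamma_i}. \]
A Fourier transform on the second side turns the image into $\ket{\beta_i}\ket{c_i(z)\beta_i}$. This keeps the block if $c_i(z)=0$. Otherwise it copies the block, up to a relabeling.\\
\emph{Property 2.} Both $X_1X_3$ and $X_2X_4$ hold $w,\beta,\gamma$, and hence know all $\xi_j$ and $\eta$. In each factor $\Gamma$ the first side holds $u,u',u''$ and the second holds $v,v',v''$. The substitutions
\[ \begin{array}{ll}
\tilde u'=u'-A_1^Tu,\quad&\tilde v'=v'-A_2A_3v,\\
\tilde u''=u''-A_2^Tu',&\tilde v''=v''-A_3v
\end{array} \]
are therefore local permutations of basis vectors. Expanding the products shows that
\[ \phi=-\tilde u'\cdot\tilde v'-\tilde u''\cdot\tilde v''+u^TA_1A_2A_3v. \]
In the $j$-th factor the last term equals $d_j(y)\,u_j\cdot v$, by Lemma \ref{matrix} and (\ref{eq:inner}). After the substitution this factor no longer depends on $\beta$ or $\gamma$. As above, it consists of maximally entangled states and of the block $u_j$, which is kept or copied according to $d_j(y)$.\\
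Finally, $y$ is fixed, so each side can erase $w$, and the first side can remove the phase in (\ref{eq:G}). What remains is the copy $\ket\beta\ket\beta$ and the maximally entangled state $\sum_\gamma\ket\gamma\ket\gamma$.
\done

\section{\label{sec:direct}Direct Part: Codes Above Capacity}
For a state of a reference system and some input qudits of $\fri_{p,s}$, we write $\kappa_x^\pm$ for its value of $\kappa$ with respect to the erasure pattern of $\cn_x^\pm$. We call $(\kappa_x^++\kappa_x^-)/2$ its \emph{mean} and $(\kappa_x^+-\kappa_x^-)/2$ its \emph{tilt} at $x$.

\subsection{Building Blocks}
A \emph{Bell pair in a register} is a maximally entangled state of one reference qudit and one qudit of that register. It has $\kappa=1$ if the register is transmitted and $\kappa=-1$ otherwise.\\
The \emph{threshold state} \cite{cgl} is
\[ \Theta=\frac1p\sum_{i,j\in\ff}\ket i_R\ket j\ket{i+j}\ket{i-j}. \]
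Its last three qudits are called \emph{shares}.
\begin{lemma}\label{threshold}
The state $\Theta$ has $\kappa=1$ if at least two shares are transmitted, and $\kappa=-1$ otherwise. Suppose instead that the third share is copied and exactly one copy is transmitted. Then $\kappa=i-1$, where $i$ is the number of transmitted shares among the first two.
\end{lemma}
\emph{Proof.} Since $p$ is odd, any two of the four qudits are maximally mixed. Together with the purity of $\Theta$, this gives the first claim. After the copying, one copy and any one of the first three qudits are still maximally mixed. For $i=2,1,0$ the pair $(\|\psi_B\|_\infty,\textrm{rank}\,\psi_E)$ is therefore $(p^{-2},p)$, $(p^{-2},p^2)$, $(p^{-1},p^2)$.
\done
\begin{lemma}\label{balance}
Let $u:\cp\to[-2T,2T]$ be order preserving, where $T\in\nn$. Then $2T$ Bell pairs can be placed in the registers $W_U$ so that at every node $x$ their mean is zero and their tilt is within $2$ of $u(x)$.
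\end{lemma}
\emph{Proof.} For each integer $i$ with $-T<i\le T$, place one pair in the register of the up-set $\{x:u(x)\ge2i\}$. The tilt at $x$ is then $2\lfloor u(x)/2\rfloor$.
\done

\subsection{The Coding Theorem}
\begin{theorem}[Direct Part]\label{direct}
For every odd prime $p$ and $\eps\in(0,1)$ there is a constant $C$ with the following property. If $127\le s\le\infty$, and $l,N\in\nn$ satisfy
\[ CN\le l\qquad\textrm{and}\qquad C\sigma_p(N)\le sl, \]
then for the compound channel $\fri_{p,s}$
\[ \log k(l,\eps)\ge40l+N-C. \]
\end{theorem}
\emph{Proof.} It suffices to treat finite $s$. Put $\eta=\eps/360$, and take $r,J,\Omega$ and the functions $f_j$ from Theorem \ref{cycle}.

\emph{1) Lists of affine forms.} Let $q=p^r-p^{r-1}$. For fixed $z_0$, consider the $p^r$ forms $z\mapsto\lambda\cdot(z-z_0)$ with $\lambda\in\ff^r$. Exactly $p^{r-1}$ of them vanish at $z\ne z_0$, and $q$ more vanish at $z_0$. Hence $q$ times any integer function on $\ff^r$ is, up to an additive constant, the number of vanishing forms in some list. By appending the constant forms $0$ and $1$ we can increase this constant and the length of the list.\\
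Thus there are integers $b$ and $\Lambda$ with the following property. For every link $e=(a_j,t_i)$ and every $n\in J$ there is a list of $\Lambda$ affine forms of which exactly
\begin{equation}\label{eq:count}
Z_e(n,z)=b-(-1)^iq\,f_j(n,z)
\end{equation}
vanish at $z$. The two counts belonging to $a_j$ add up to $2b$. The two counts belonging to $t_i$ add up to at most $2b-q$ whenever (\ref{eq:good}) holds for the index $i$. In particular $q\le2b\le2\Lambda$. All these numbers depend only on $p$ and $\eps$.

\emph{2) The state.} Let $g=36N$ and $\Delta=qN$, and take $C$ so large that $\Lambda g\le l$. Define
\begin{eqnarray*}
n_3&=&l-\Delta,\\
n_2&=&l-g(\Lambda-b)/2-4\Delta,\\
n_1&=&3l-\Lambda g-n_2-n_3.
\end{eqnarray*}
These are non-negative integers, because $\Delta\le l/18$.\\
Fill $C_0,C_1,C_2$ with Bell pairs in all $l$ uses. For each link $e$ prepare $3l$ threshold states whose first shares fill $M_e$. Let $U_i$ be the up-set of all nodes of level at least $i$, so that $U_0=\cp$ and $U_3=\emptyset$. For $n_1+n_2+n_3$ of these states, the second and third shares are placed as follows.
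\begin{center}
\begin{tabular}{c|c|ccc}
number&registers&\multicolumn{3}{c}{mean at}\\
&&\ $o$\ &\ $a$\ &\ $t$\ \\ \hline
$n_1$&$W_{U_0},W_{U_1}$&$1$&$0$&$0$\\
$n_2$&$W_{U_0},W_{U_3}$&$1$&$-1$&$1$\\
$n_3$&$W_{U_2},W_{U_3}$&$0$&$0$&$1$
\end{tabular}
\end{center}
Here $e=(a,t)$, and the means are those of one state, as given by Lemma \ref{threshold}. At every other node $M_e$ is labeled $+$ or $-$, and the mean is zero.\\
The remaining $\Lambda g$ states of the link are called \emph{mobile}. Their second shares go to $W_{U_0}$. Their third shares form $\Lambda$ blocks of $g$ data qudits.\\
For each $n\in J$ we use two encodings from Theorem \ref{encoding}, with $L=2\Lambda$. In the first one, $G_n$, the forms $c_i$ and their blocks come from the two links of $a_0$. The forms $d_j$ and their blocks come from the two links of $a_2$. Let $V_j=\{a_j,t_{j-1},t_j\}$, which is an up-set. The outputs $X_1,\ldots,X_4$ are placed in
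\[ W_{V_0\cup V_2},\quad W_{V_0},\quad W_{V_2},\quad W_\emptyset. \]
The second encoding $G'_n$ is defined in the same way, with $a_1,a_3$ in place of $a_0,a_2$.\\
We obtain an isometry $T$ from $\ell^2(J)\otimes\cv_r\otimes\cv_r$ into the reference and the channel inputs. It stores $n$ in the reference and prepares the states above. It then applies $G_n$ and $G'_n$ to the mobile third shares, with the two copies of $\cv_r$ as controls.

\emph{3) The view from one node.} At a node in $V_0$, the labels $+$ and $-$ divide the outputs of $G_n$ along the cut $X_1X_2|X_3X_4$. At a node in $V_2$ they divide them along $X_1X_3|X_2X_4$. In both cases the first side is labeled $+$. At all other nodes the four outputs are labeled $-$. The same holds for $G'_n$ with $V_1$ and $V_3$.\\
Assign to each node $x$ a product basis of $\ell^2(J)\otimes\cv_r\otimes\cv_r$. On the first copy of $\cv_r$ we take the Fourier basis if $x\in V_2$, and on the second copy if $x\in V_3$. All remaining factors carry the computational basis. At $t_j$ this basis diagonalizes $f_j$ and $f_{j+1}$, and we call a basis vector \emph{good} if it satisfies (\ref{eq:good}). At the other nodes every basis vector is called good. By Theorem \ref{cycle}, $\Omega$ is within $\eta$ of the span of the good vectors of each node.\\
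Let $\psi$ be the image under $T$ of a basis vector for $x$. We apply Theorem \ref{encoding}. Up to isometries on the registers labeled $+$ and on those labeled $-$, the vector $\psi$ is a tensor product of three kinds of factors:
\begin{itemize}
\item Bell pairs;
\item threshold states, possibly with a copied third share;
\item pure states with flat Schmidt spectrum across the two labels, which contribute $\kappa=0$.
\end{itemize}
We evaluate a mobile state of the link $e=(a_j,t)$ by Lemma \ref{threshold}. Its second share is labeled $+$ at every node. For $x\in V_j$ let $\chi=1$ if its form vanishes at the relevant label of the basis vector, so that the third share is kept. Let $\chi=0$ if the third share is copied. Then
\[ (\kappa_x^+,\kappa_x^-)=\left\{\begin{array}{ll}
(1,1),&x=o,\\
(\chi,-1),&x=a_j,\\
(1,-\chi),&x=t,\\
(1,-1),&x\in V_j\setminus\{a_j,t\}.
\end{array}\right. \]
At each remaining node, Theorem \ref{encoding} shows that the position of the third share depends neither on the basis vector nor on the form. Moreover $M_e$ is labeled $+$ or $-$ there. So the contribution is a constant with mean zero.\\
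Now sum over the mobile states and use (\ref{eq:count}). At $a_j$, the two links of this node contribute
\[ \kappa^+=2bg,\qquad\kappa^-=-2\Lambda g. \]
At $t_j$, for a good vector, the two links of this node contribute
\begin{equation}\label{eq:test}
\kappa^+=2\Lambda g,\qquad\kappa^-\ge(q-2b)g.
\end{equation}
Let $K_x^\pm$ be the sum of all contributions, with the lower bound inserted in (\ref{eq:test}). These numbers are independent of the basis vector, and $\kappa_x^\pm\ge K_x^\pm$ for all good vectors. Their means at $o$, $a_j$, and $t_j$ are, in this order,
\begin{eqnarray*}
&&24l+8(n_1+n_2+\Lambda g),\\
&&42l-2n_2-g(\Lambda-b),\\
&&36l+2(n_2+n_3)+g(\Lambda-b)+gq/2.
\end{eqnarray*}
Since $gq/2=18\Delta$, each of them equals $40l+8\Delta$.

\emph{4) Removing the tilt.} The Bell pairs in $C_0,C_1,C_2$ have tilts $78l$, $12l$, $-66l$ on levels $0,1,2$. There are $24l$ threshold states, and they change the tilt of $K_x^\pm$ by at most $24l$. This remains true with the lower bound in (\ref{eq:test}), because $|q-2b|\le2\Lambda$. Therefore
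\[ u(x):=-(K_x^+-K_x^-)/2 \]
is order preserving, and $|u(x)|\le102l$. Add the $102l$ Bell pairs of Lemma \ref{balance} to the isometry $T$. For each of the $18$ channels, the images of the good vectors now satisfy
\[ \kappa\ge K:=40l+8\Delta-2. \]
Each register $W_U$ holds at most $24l$ unencoded shares, at most $102l$ halves of Bell pairs, and at most $2C'\sigma_p(36N)$ output qudits of the two encodings. We have $s-126\ge s/127$. By (\ref{eq:sigma}), everything fits into $sl$ qudits if $C$ is large enough. Unused qudits are set to $\ket0$.

\emph{5) The code.} Apply Theorem \ref{one-shot} to $\Psi=T\Omega$, with $m=18$ and $d=|J|p^{2r}$. It gives a code of error at most $360\eta=\eps$ and dimension $\lfloor\eta^2p^K/d\rfloor$. This integer is positive for large $C$, and it is below the input dimension because $K\le41l$. Since $\Delta\ge N$, the claim follows.
\done

\subsection{Consequences}
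Theorem \ref{direct} with $N=1$ and Lemma \ref{converse} show that
\[ Q(\fri_{p,s})=40\qquad(127\le s\le\infty). \]
\begin{theorem}[Finite Dimension]\label{finite}
Let $127\le s<\infty$, $\eps\in(0,1)$, and $0<\gamma<1/\sqrt2$. Then for all sufficiently large $l$
\[ \log k(l,\eps)\ge l\,Q(\fri_{p,s})+l^\gamma. \]
\end{theorem}
\emph{Proof.} Take $N=\lceil2l^\gamma\rceil$ in Theorem \ref{direct}. By (\ref{eq:ring}) we have $\sigma_p(N)=o(l)$.
\done
\emph{Remark}. This is the only proof that uses (\ref{eq:ring}). Hrube\v s's bound \cite{hrubes} alone gives every $\gamma<1/1.62$, which already exceeds $1/2$.
\begin{theorem}[Infinite Dimension]\label{infinite}
For every $\eps\in(0,1/2)$,
\[ Q(\fri_{p,\infty})<Q_\eps(\fri_{p,\infty})\le\frac{Q(\fri_{p,\infty})}{1-2\eps}<\infty. \]
\end{theorem}
\emph{Proof.} Theorem \ref{direct} with $N=\lfloor l/C\rfloor$ gives $Q_\eps\ge40+1/C$. The upper bound is Lemma \ref{converse}.
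\done
By (\ref{eq:sigma}), these codes occupy at most $l$ qudits of each $W_U$ per channel use.
\begin{theorem}[Strong Converse and Sums of Squares]\label{barrier}
Fix $p$, a finite $s\ge127$, and $\eps\in(0,1)$. If the strong converse holds for $\fri_{p,s}$ at error $\eps$, then
\[ \lim_{N\to\infty}\sigma_p(N)/N=\infty. \]
If even $\log k(l,\eps)\le40l+O(l^\gamma)$ for some $\gamma\in(0,1)$, then $\sigma_p(N)\ge cN^{1/\gamma}$ for some $c>0$ and all $N$.
\end{theorem}
\emph{Proof.} Given $N$, let $l=\lceil2C\sigma_p(N)\rceil$. By (\ref{eq:sigma}) both conditions of Theorem \ref{direct} hold, and $l\to\infty$ as $N\to\infty$. Hence
\[ N\le\log k(l,\eps)-40l+C. \]
The right hand side is $o(\sigma_p(N))$ under the first hypothesis and $O(\sigma_p(N)^\gamma)$ under the second.
\done
Finally, consider an averaged channel $\sum_i\lambda_i\cn_i^{\otimes l}$ built from the members of $\fri_{p,s}$ with positive weights. It has the same capacity as the compound channel, since error $\eps$ for the average implies error at most $\eps/\lambda_i$ for the $i$-th member \cite{bbn}. Every code for the compound channel also serves the average. This gives our last statement.
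\begin{corollary}[Averaged Channels]
Theorem \ref{finite}, the strict lower bound on $Q_\eps$ in Theorem \ref{infinite}, and Theorem \ref{barrier} hold, under the same assumptions on $s$, for every average of $\fri_{p,s}$ with positive weights.
\end{corollary}

\end{document}
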